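# A Short Proof of the Csordas–Varga Comparison Theorems

Claude

*Autonomous unpublished manuscript*

**Summary.** Csordas and Varga compared two regular splittings $A=M_1-N_1=M_2-N_2$, with $A^{-1}\geq 0$, by means of the matrices $(A^{-1}N_i)^jA^{-1}$. For $A^{-1}>0$, they also obtained a strict comparison and its converse. We derive all three assertions from one application of the triangle inequality to an eigenvector. The proof uses neither the Perron–Frobenius theorem nor any earlier theorem on splittings, and it does not distinguish between reducible and irreducible matrices.

*Subject Classification.* 65F10, 15B48.

## § 1. Introduction

Comparison theorems decide, from entrywise inequalities, which of two iterative methods for a linear system has the better asymptotic rate of convergence. The classical theorems of Varga and Woźnicki (cf. [9, 11]) were unified by Csordas and Varga [3]. The aim of this note is a short, self-contained proof of both main theorems of [3].

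This section recalls those theorems and the related work. In § 2 we state the estimate behind our proof, compare the argument with earlier ones, and give two examples. The proofs occupy § 3.

All matrices are $n\times n$, and $\rho(X)$ is the spectral radius of $X$. Inequalities between matrices or vectors are entrywise; in particular, $X>Y$ means strict inequality in *every* entry. A splitting $A=M-N$ is *regular* if $M$ is invertible, $M^{-1}\geq0$, and $N\geq0$. Its iteration matrix is $M^{-1}N$. The usual starting point, which we shall not need, is Varga's formula.

**Theorem A** ([9]). *A regular splitting $A=M-N$ with $A^{-1}\geq0$ satisfies*

$$\rho(M^{-1}N)=\frac{\rho(A^{-1}N)}{1+\rho(A^{-1}N)}. \tag{1.1}$$

In the next two theorems, $A=M_1-N_1=M_2-N_2$ are regular splittings.

**Theorem B** ([3, Theorem 2]). *If $A^{-1}\geq0$, and if*

$$(A^{-1}N_2)^jA^{-1}\geq(A^{-1}N_1)^jA^{-1} \tag{1.2}$$

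*for some integer $j\geq1$, then $\rho(M_1^{-1}N_1)\leq\rho(M_2^{-1}N_2)<1$.*

**Theorem C** ([3, Theorem 4]). *Suppose that $A^{-1}>0$. If*

$$(A^{-1}N_2)^jA^{-1}>(A^{-1}N_1)^jA^{-1} \tag{1.3}$$

*for some integer $j\geq1$, then $\rho(M_1^{-1}N_1)<\rho(M_2^{-1}N_2)$. This inequality of spectral radii in turn implies* (1.3) *for all sufficiently large $j$.*

Comparisons of this kind were developed further by Miller and Neumann [6], Marek and Szyld [5], Climent and Perea [2], and Song [8]; see also the survey [11]. A standard short method in this literature is to apply the hypothesis to a Perron vector and then use a Collatz–Wielandt bound (cf. [1, Theorem 2.1.11]). Versions close to what follows, including the use of $NM^{-1}$ in place of $M^{-1}N$, appear in Giri and Mishra [4, Lemma 3.10, Theorems 3.11 and 4.7].

We borrow from that method the idea of testing the hypothesis on one vector. Taking the moduli of the components of an eigenvector is likewise a classical device, familiar from Wielandt [10]. Seidman, Schneider and Arav [7] have already proved a comparison theorem for spectral radii, in Banach algebras, without Perron–Frobenius theory. (The papers [2, 5–8, 10, 11] are cited from their abstracts or from memory. No step below depends on them.)

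## § 2. Statements of Results

Everything rests on a lower and an upper estimate for the powers of $A^{-1}N$. Both are expressed directly in terms of the spectral radius of the iteration matrix.

**Proposition 1.** *Let $A=M-N$ be a regular splitting with $A^{-1}\geq0$, and put $T:=A^{-1}N$ and $h:=\rho(M^{-1}N)$. Then $h<1$. With $s:=h/(1-h)$, there is a vector $u\geq0$, $u\neq0$, such that $x:=A^{-1}u$ satisfies*

$$T^kx\geq s^kx\qquad\text{for all }k\geq1. \tag{2.1}$$

*Moreover,*

$$\lim_{k\to\infty}(T/t)^k=0\qquad\text{for every }t>s. \tag{2.2}$$

From this we obtain

**Theorem 2.** *For regular splittings $A=M_1-N_1=M_2-N_2$ with $A^{-1}\geq0$, put $h_i:=\rho(M_i^{-1}N_i)$. Then $h_1,h_2<1$, and:*

i) *if* (1.2) *holds for some $j\geq1$, then $h_1\leq h_2$;*

ii) *if* (1.3) *holds for some $j\geq1$, then $h_1<h_2$;*

iii) *if $A^{-1}>0$ and $h_1<h_2$, then* (1.3) *holds for all sufficiently large $j$.*

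Part i) is Theorem B, and parts ii) and iii) contain Theorem C. Part ii) does not require $A^{-1}>0$, but we claim no priority for that observation. Our contribution is the proof, which differs from the earlier ones in three places.

*The passage from $M^{-1}N$ to $A^{-1}N$.* Both [3] and the Perron vector method begin with Theorem A, whose usual proof combines a Neumann series with the Perron–Frobenius theorem. The Perron vector method then needs a nonnegative eigenvector of a possibly reducible matrix. Here the single line (3.2) gives both convergence and the test vector. The Perron–Frobenius theorem is not reproved along the way: we never show that a spectral radius is an eigenvalue, or that $u$ is an eigenvector.

*The two comparisons.* In [3], part ii) is proved separately from i), through a structure lemma for $A^{-1}N$ and three cases. Here, as in the Perron vector method, they share one short argument.

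*The converse.* The only earlier proof of iii) known to us is that of [3]. It brings $A^{-1}N_2$ to reduced block form, invokes the limit theorem for normalized powers of a positive matrix, and computes the resulting limit block by block. But a positive lower bound serves as well as a limit. We obtain one by scaling the vector $x$ of (2.1) until it lies below every column of $A^{-1}$.

We end this section with two examples on the scope of iii). Neither is used in § 3. First, the assumption $A^{-1}>0$ cannot be relaxed to $A^{-1}\geq0$. For $A=I$, $N_1=\operatorname{diag}(1,0)$ and $N_2=\operatorname{diag}(0,2)$, we have $h_1=1/2<2/3=h_2$, yet (1.2) fails for every $j$.

Second, (1.3) at one exponent need not give even (1.2) at the next. For $0<\theta<1$, take

$$P:=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A:=2I-P,\qquad N_1:=\theta I,\qquad N_2:=P,\qquad M_i:=A+N_i. \tag{2.3}$$

Both splittings are regular, $A^{-1}>0$, and $h_1=\theta/(1+\theta)<1/2=h_2$. The left and right sides of (1.2) are $P^jA^{-j-1}$ and $\theta^jA^{-j-1}$, where

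$$A^{-m}=\tfrac12(1+3^{-m})I+\tfrac12(1-3^{-m})P.$$

Hence (1.3) holds for every even $j$, while for odd $j$ the inequality (1.2) is equivalent to

$$\theta^j\leq\frac{3^{j+1}-1}{3^{j+1}+1}. \tag{2.4}$$

For $\theta=0.995$, the exponents satisfying (1.2) are exactly $2,4,5,6,\dots$. Thus this set can have gaps, a possibility left open in [3, § 2].

## § 3. Proofs

Beyond elementary matrix algebra, we use one fact: if $X$ is a complex square matrix with $\rho(X)<1$, then $X^k\to0$ (cf. [9, p. 13]).

*Proof of Proposition 1.* The matrix $K:=NM^{-1}$ is nonnegative and similar to $M^{-1}N$. Choose an eigenvector of $K$ whose eigenvalue has modulus $h$, and let $u$ be the vector of the moduli of its components. Then $u\geq0$, $u\neq0$, and the triangle inequality gives $Ku\geq hu$. Since $A=(I-K)M$, the matrix $I-K$ is invertible and

$$NA^{-1}=K(I-K)^{-1}. \tag{3.1}$$

As $NA^{-1}\geq0$, it follows that

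$$hu\;\leq\;Ku\;=\;NA^{-1}(u-Ku)\;\leq\;(1-h)\,NA^{-1}u. \tag{3.2}$$

If $h\geq1$, the left side would have a positive component and the right side would have none. So $h<1$, and (3.2) gives $NA^{-1}u\geq su$. Iterating, we find

$$T^kA^{-1}u=A^{-1}(NA^{-1})^ku\geq s^kA^{-1}u,$$

which is (2.1).

Finally, $T$ is similar to the matrix (3.1). Its eigenvalues therefore have the form $\mu/(1-\mu)$ with $|\mu|\leq h$, so their moduli are at most $h/(1-h)=s$. This gives (2.2). □

*Proof of Theorem 2.* Let $T_i$, $s_i$, $u_i$ and $x_i=A^{-1}u_i$ be given by Proposition 1 for the $i$-th splitting. Then $h_i<1$, $T_i\geq0$, $x_i\geq0$ and $x_i\neq0$. Since $h/(1-h)$ is strictly increasing on $[0,1)$, we may compare the $s_i$ in place of the $h_i$.

i) and ii). Applying (1.2) to $u_1$ and using (2.1), we get

$$T_2^jx_1\geq T_1^jx_1\geq s_1^jx_1. \tag{3.3}$$

Under (1.3), the first inequality is strict in every component. Thus $T_2^jx_1\geq t^jx_1$, with $t=s_1$ in case i) and with some $t>s_1$ in case ii). Iteration gives $T_2^{jk}x_1\geq t^{jk}x_1$ for all $k\geq1$, which would contradict (2.2) if $t>s_2$. Hence $t\leq s_2$, proving both assertions.

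iii) Since $A^{-1}>0$, we have $x_2>0$. After multiplying $u_2$ by a small positive number, we may assume that $b\geq x_2$ for every column $b$ of $A^{-1}$. As $s_2>s_1\geq0$, (2.1) and (2.2) give

$$(T_2/s_2)^j\,b\;\geq\;(T_2/s_2)^jx_2\;\geq\;x_2\;>\;0,\qquad\text{whereas}\qquad\lim_{j\to\infty}(T_1/s_2)^j\,b=0. \tag{3.4}$$

So, for all sufficiently large $j$, each of the $n$ columns $b$ satisfies $T_2^jb>T_1^jb$. This is (1.3). □

## References

1. Berman, A., Plemmons, R.J.: Nonnegative matrices in the mathematical sciences. New York: Academic Press 1979
2. Climent, J.-J., Perea, C.: Comparison theorems for weak nonnegative splittings of $K$-monotone matrices. Electron. J. Linear Algebra **5**, 24–38 (1999)
3. Csordas, G., Varga, R.S.: Comparisons of regular splittings of matrices. Numer. Math. **44**, 23–35 (1984)
4. Giri, C.K., Mishra, D.: Comparison results for proper multisplittings of rectangular matrices. arXiv:1610.01051 (2016)
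5. Marek, I., Szyld, D.B.: Comparison theorems for weak splittings of bounded operators. Numer. Math. **58**, 387–397 (1990)
6. Miller, V.A., Neumann, M.: A note on comparison theorems for nonnegative matrices. Numer. Math. **47**, 427–434 (1985)
7. Seidman, T.I., Schneider, H., Arav, M.: Comparison theorems using general cones for norms of iteration matrices. Linear Algebra Appl. **399**, 169–186 (2005)
8. Song, Y.: Comparison theorems for splittings of matrices. Numer. Math. **92**, 563–591 (2002)
9. Varga, R.S.: Matrix iterative analysis. Englewood Cliffs: Prentice-Hall 1962
10. Wielandt, H.: Unzerlegbare, nicht negative Matrizen. Math. Z. **52**, 642–648 (1950)
11. Woźnicki, Z.I.: Matrix splitting principles. Int. J. Math. Math. Sci. **28**, 251–284 (2001)
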